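\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xa}{\bar x_\alpha}

\title{Robust Distributed Estimation:\\ Trimmed Means at the Speed of Gossip Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of robustness in pairwise gossip. On a graph with $n$ nodes and connectivity constant $c$, the ordinary mean is computed to accuracy $\varepsilon$ in $\cO(c^{-1}\log(n/\varepsilon))$ iterations. For the trimmed mean, van Elst, Colin and Cl\'emen\c{c}on proved that the bias of their algorithm \textsc{GoTrim} after $t$ iterations is $\cO(1/(c^2t))$, with a constant that grows like $n^3$. We show that $\cO(c^{-1}\log(n/\varepsilon))$ iterations suffice for the trimmed mean as well, with high probability, on every connected graph. The algorithm uses a constant number of registers per node, does not know $c$, and its guarantee does not depend on the size of the outliers. Its main component finds an exact order statistic in $\cO(c^{-1}\log n)$ iterations, which extends a theorem of Haeupler, Mohapatra and Su from the complete graph to all graphs. The full breakdown point is reached within the same time. A lower bound shows that the order $c^{-1}\log n$ is optimal on regular expanders of every degree, even with unlimited memory.
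\end{abstract}

\section{Introduction}

In a gossip algorithm, the nodes of a network compute a function of their data through random exchanges between neighbors, with no coordinator and little memory. The basic example is pairwise averaging \cite{boyd}, whose mean squared error is at most $(1-c/2)^t$ times its initial value, where $c$ is the normalized spectral gap of the graph. A single faulty sensor can, however, move the average arbitrarily far. The trimmed mean is the classical remedy \cite{huber}, but it is harder to compute, since a node cannot tell locally whether its observation should be discarded.

Van Elst, Colin and Cl\'emen\c{c}on \cite{gotrim} gave the first gossip algorithm for trimmed means, \textsc{GoTrim}. It estimates every rank by a running average and reweights the data accordingly. Their main convergence result \cite[Theorem~3]{gotrim} bounds the bias by $\cO(1/(c^2t))$, and they leave the optimal rate open. Here we prove that, for a fixed trimming level, the trimmed mean satisfies the same iteration bound as the mean, up to a constant factor.

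The contributions are the following.
\smallskip

\noindent$\bullet$ We give an algorithm, \textsc{GoSelect}, by which all nodes learn a prescribed order statistic exactly in $\cO(c^{-1}\log n)$ iterations, on any connected graph (Theorem~\ref{thm:select}). The key step is to show that iterated medians amplify a polynomially small bias even when the network is given only $\cO(1/c)$ iterations to mix between two medians.\\
\noindent$\bullet$ We deduce an algorithm for trimmed means, \textsc{SelectTrim}, which needs no knowledge of the graph. With high probability, after $\cO(c^{-1}\log n)$ iterations it coincides with pairwise averaging of a vector whose mean is the trimmed mean (Theorem~\ref{thm:main}, the main result). From then on it tolerates the largest possible number of outliers (Theorem~\ref{thm:break}).\\
\noindent$\bullet$ We prove a lower bound for all algorithms, which matches on regular expanders (Theorem~\ref{thm:lower}).
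\smallskip

Section~2 fixes the model and discusses earlier work. Section~3 treats order statistics, Section~4 treats trimmed means, and Section~5 lists limitations. All proofs are in the Supplementary Material.

\section{Background and Preliminaries}

We first describe the model, and then what was known in it and in neighboring ones.

\subsection{Problem Formulation and Framework}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\mathbf e_k$ for the canonical basis vectors, $\one$ for the all-ones vector, and $\I$ for indicators. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural unless a base is shown.

\paragraph{Setup.} We use the synchronous model of \cite{gotrim}. The graph $\mathcal G=([n],E)$ is connected, $n\ge2$, and node $k$ holds $X_k\in\mathbb R$. The observations are distinct and otherwise arbitrary. At each iteration, an edge is drawn uniformly and independently of the past, and its endpoints communicate. Nodes know $n$ and the iteration number. Unlike in \textsc{GoTrim}, they also use private random numbers. They have no identifiers. The connectivity constant is
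\[
c=\lambda_2/|E|\in(0,2],
\]
where $\lambda_2$ is the second smallest eigenvalue of the Laplacian $\mathbf L$. In our algorithms, a node stores and sends a constant number of scalars: observations, running averages, random keys and counters. During selection, observations are only copied and compared.

\paragraph{The Decentralized Estimation Problem.} Let $X_{(1)}<\dots<X_{(n)}$ be the sorted data, $\alpha\in(0,1/2)$ and $m=\lfloor\alpha n\rfloor$. Each node $k$ maintains an estimate $Z_k(t)$ of
\[
\xa=\frac1{n-2m}\sum_{j=m+1}^{n-m}X_{(j)} .
\]
We denote the range of the data by $\Delta=X_{(n)}-X_{(1)}$ and the range of the retained data by $\Delta_\alpha=X_{(n-m)}-X_{(m+1)}$.

\begin{remark}
Bipartite graphs are allowed. Our upper bounds use the law of the edges only through Lemma~\ref{lem:flat}. They therefore hold for any edge probabilities $p_e$, with $c$ the spectral gap of the Laplacian weighted by $p_e$.
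\end{remark}

\subsection{Related Works -- State of the Art}

\paragraph{Robust Mean Estimation.} Theorem~3 of \cite{gotrim} states that
\begin{equation}\label{eq:old}
\|\E[\bZ(t)]-\xa\one\|\le\cO\big(1/(c^2t)\big)\,\big\|(K_kX_k)_{k\in[n]}\big\|
\end{equation}
for large $t$. The coefficients $K_k$ depend on the ranks and, for fixed $\alpha$, are of order $n^3$ near the two cut points. The same authors later bounded the expected error of \textsc{GoTrim} and of an adaptive variant by $\cO(c^{-3/2}t^{-1/2})$, with coefficients of order $n^{3/2}$ \cite{async}. The primal-dual method Goal-PD \cite{goalpd} converges linearly on piecewise linear-quadratic problems, which include quantiles, provided its iterates stay bounded. Its rate is obtained through a regularity property of the objective, whereas ours depends on the graph alone.

\paragraph{Distributed Selection.} On the complete graph, Kempe, Dobra and Gehrke \cite{kempe} find an order statistic in $\cO(\log^2n)$ rounds by drawing random pivots and counting. Implementing their method with flooding and pairwise averaging gives $\cO(c^{-1}\log^2n)$ iterations on any graph. This is the best bound in terms of $n$ and $c$ that we know how to extract from earlier work. The closest result to ours is that of Haeupler, Mohapatra and Su \cite{hms}, who reach $\cO(\log n)$ rounds on the complete graph. We follow their plan: bracket the target by two approximate quantiles, as in \cite{floyd}, replicate the surviving observations, and repeat a constant number of times. Their approximate quantiles come from iterated medians of three (see also \cite{doerr}, and \cite{valiant} for amplification by monotone formulas), and their analysis uses fresh uniform samples at each of $\Theta(\log n)$ levels. Emulating such samples by shuffling, as in \cite{agr}, costs a mixing time per level and so loses the logarithm again. In the different model where every link operates in every round, selection takes $\cO(D\log_Dn)$ rounds on graphs of diameter $D$ \cite{klw}.

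\paragraph{Majority Dynamics.} Results on majority rules over expanders, such as \cite{mnt,cooper}, avoid full mixing. They ask for an initial bias that is large in terms of the second eigenvalue. We need a bias of $n^{-\Omega(1)}$ with a second eigenvalue that is only a small constant.
\medskip

The table gives the order of the time after which each bound guarantees accuracy $\varepsilon$, for fixed $\alpha$ and data of order one. A round on the complete graph consists of $n=\Theta(1/c)$ exchanges.

\begin{center}\small
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Graphs}&\textbf{Guarantee}&\textbf{Time}\\
\midrule
\textsc{GoTrim} \cite{gotrim}&any&bias&$n^3/(c^2\varepsilon)$\\
(Adaptive) \textsc{GoTrim} \cite{async}&any&expected error&$n^3/(c^3\varepsilon^2)$\\
Adaptation of \cite{kempe}, then averaging&any&high probability&$(\log^2n+\log(1/\varepsilon))/c$\\
Selection of \cite{hms}, then averaging&complete&high probability&$\log(n/\varepsilon)$ rounds\\
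\textbf{\textsc{SelectTrim} (this paper)}&any&high probability&$\log(n/\varepsilon)/c$\\
\bottomrule
\end{tabular}
\end{center}

\section{A Gossip Algorithm for Order Statistics -- \textsc{GoSelect}}

This section shows how all nodes can learn $X_{(r)}$, for a given $r\in[n]$, in $\cO(c^{-1}\log n)$ iterations. The algorithm takes a time scale $\tau\in\mathbb N$ as input, and the guarantees require
\[
\tau\ge\tau_*:=\lceil12/c\rceil .
\]
Section~4 removes the need to know $\tau_*$.

\subsection{Algorithm -- Convergence Analysis}

With $n_0$ an absolute constant fixed in Section~\ref{app:select}, let
\[
B=\lceil3\log(2n)\rceil,\qquad J=\max\{0,\lfloor\log_{25}(n/4)\rfloor\},\qquad K=\big\lceil\log_{4/3}\big(8\min\{n,n_0\}^2\big)\big\rceil .
\]
A \emph{window} is an interval of iterations. A \emph{block} is a window of length $\tau$, and a \emph{phase} consists of $B$ blocks. Three operations can be run during a window.

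\smallskip
\noindent\emph{Shuffling a register.} The endpoints of the drawn edge exchange the contents of the register with probability $1/2$. Different registers use the same edges and independent coins.

\noindent\emph{Flooding.} Both endpoints keep the larger of their two items. Pairs (key, value) are compared lexicographically.

\noindent\emph{Counting at $y$.} The nodes run pairwise averaging on the bits $\I_{\{X_k\le y\}}$. At the end, each multiplies its result by $n$ and rounds to the nearest integer.
\smallskip

\textsc{GoSelect} (Algorithm~\ref{alg:select}) maintains a bracket $x^-\le X_{(r)}\le x^+$ together with the ranks $r^-,r^+$ of its ends. The observations strictly inside the bracket, and the nodes that own them, are called \emph{active}. Each round draws three pivots, counts their ranks and tightens the bracket. One pivot is uniform, as in \cite{kempe}. The other two come from Algorithm~\ref{alg:pivot} and are aimed just below and just above the target. Every node works with its own copy of the variables. The timetable is fixed, so the algorithm remains well defined if the copies disagree.

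\begin{algorithm}[htbp]
\caption{\textsc{Pivot}$(q)$: an approximate $q$-quantile of the active observations.}
\label{alg:pivot}
\begin{algorithmic}[1]
\STATE Set $(Y_k,w_k)\gets(X_k,\I_{\{x^-<X_k<x^+\}})$. Shuffle these pairs for one phase.
\STATE Repeat $B$ times: copy $(Y_k,w_k/2)$ into two registers and shuffle both for one block. A node $k$ that then holds $(y,a)$ and $(y',a')$ sets $w_k\gets a+a'$. It sets $Y_k\gets y$ with probability $a/(a+a')$, where $0/0=1$, and $Y_k\gets y'$ otherwise.
\STATE Shuffle the values $Y_k$ for two phases.
\STATE Independently at each node, replace $Y_k$ by $-\infty$ with probability $(1-q)/2$, by $+\infty$ with probability $q/2$, and keep it with probability $1/2$.
\STATE Repeat $J$ times: copy $Y_k$ into three registers and shuffle them for one block. With probability $1/2$, node $k$ sets $Y_k$ to the median of the three values it then holds. Otherwise it sets $Y_k$ to one of them, chosen uniformly.
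\STATE Flood the pairs (key, $Y_k$) for one phase, with independent uniform keys in $(0,1)$. Return the value obtained.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\textsc{GoSelect}$(r,\tau)$, as run by node $k$.}
\label{alg:select}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $(x^-,r^-)\gets(-\infty,0)$ and $(x^+,r^+)\gets(+\infty,n+1)$.
\FOR{$K$ rounds}
\STATE Set $N\gets\max\{r^+-r^--1,0\}$, $\ell\gets r-r^-$ and $d\gets\lfloor Nn^{-1/64}\rfloor$.
\STATE Set $h_-\gets\max\{\ell-d,1\}$, $h_+\gets\min\{\ell+d,N\}$ and $q_\pm\gets(h_\pm-\frac12)/N$ ($q_\pm\gets\frac12$ if $N=0$).
\STATE Flood (key, $X_k$) for one phase, the key being uniform in $(0,1)$ if $k$ is active and $0$ otherwise. Call the value obtained $y_0$.
\STATE Set $y_-\gets\textsc{Pivot}(q_-)$ and $y_+\gets\textsc{Pivot}(q_+)$.
\FOR{$y=y_0,y_-,y_+$}
\STATE Count at $y$ for one phase, with result $\rho$.
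\IF{$x^-<y<x^+$}
\STATE If $\rho\le r$, set $(x^-,r^-)\gets(y,\rho)$. If $\rho\ge r$, set $(x^+,r^+)\gets(y,\rho)$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $x^-$ if $x^-=x^+$, and $X_k$ otherwise.
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 of \textsc{Pivot} fill the network with copies of the active observations in nearly the right proportions, using weighted resampling as in \cite{kempe}. After step~3, any small set of nodes holds nearly independent samples. Step~4 moves the $q$-quantile to the median. The main difficulty lies in step~5, and the next lemma resolves it.

\begin{lemma}[Amplification Without Mixing]\label{lem:amp}
Let $\tau\ge\tau_*$. Run step~5 of \textsc{Pivot} on independent signs $Y_k\in\{-1,+1\}$ of mean $\beta\in(0,1]$. Then any given node ends with $-1$ with probability at most $(9/10)^J/(2\beta)$.
\end{lemma}

The proof is in Section~\ref{app:amp}. One block is too short to separate the copies of a value reliably, so the three inputs of a median may share an ancestor with a probability that does not vanish as $n$ grows. Taking the median only half of the time limits the damage: a suitable potential then grows by a factor of at most $5/2$ per level, whatever the dependence. It shrinks by a factor $4/5$ when the inputs are independent. The nearest shared ancestor lies $i$ levels back with a probability that decays fast enough in $i$ to pay for $i$ bad levels.

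\begin{lemma}[Accuracy of \textsc{Pivot}]\label{lem:pivot}
Let $\tau\ge\tau_*$. Suppose that the nodes share a bracket with active observations $x_1<\dots<x_N$. Let $d=\lfloor Nn^{-1/64}\rfloor$, let $h$ be an integer with $d<h\le N-d$, and let $q=(h-\frac12)/N$. After step~5, every node $v$ satisfies
\[
\Prob\big(Y_v\notin[x_{h-d},x_{h+d}]\big)\le C_1n^{-1/64},
\]
where $C_1$ is an absolute constant.
\end{lemma}

For large $n$, a round thus divides the number of active observations by a power of $n$, and a bounded number of rounds is enough.

\begin{theorem}[Exact Selection]\label{thm:select}
\textsc{GoSelect}$(r,\tau)$ lasts $\Lambda\tau$ iterations, where $\Lambda=K(14B+2J)=\cO(\log n)$. If $\tau\ge\tau_*$, then with probability at least $1-1/(4n)$ all nodes output $X_{(r)}$.
\end{theorem}

Lemma~\ref{lem:pivot} and Theorem~\ref{thm:select} are proved in Sections~\ref{app:pivot} and~\ref{app:select}.

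\section{\textsc{SelectTrim} -- A Gossip Algorithm for Trimmed Means}

A node that knows $X_{(m+1)}$ and $X_{(n-m)}$ knows whether its observation is retained. We now turn this into an algorithm that produces an estimate at every iteration and has no parameter other than $n$ and $\alpha$.

\subsection{Algorithm -- Convergence Analysis}

Algorithm~\ref{alg:trim} works in epochs of doubling length. Each epoch tries many time scales, in the manner of universal restart strategies \cite{luby}. The runs at one scale are combined by the Boyer--Moore vote \cite{boyer}. This procedure stores one item and one counter, always returns an item of its input sequence, and returns the strict majority item if there is one. A candidate is kept for as long as counting confirms its rank. In parallel, the nodes average reweighted observations $S_k$, as in \textsc{GoTrim}. When some $S_k$ changes, a stamp $s_k$ spreads and restarts the averaging, which erases any outlier that was included by mistake.

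\begin{algorithm}[htbp]
\caption{\textsc{SelectTrim}, with $\Gamma=2(\Lambda+2B)$.}
\label{alg:trim}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $S_k\gets X_k$, $Z_k\gets X_k$ and $s_k\gets0$ for all $k$.
\STATE \textbf{At every iteration,} on the drawn edge $(u,v)$: if $s_u<s_v$, set $s_u\gets s_v$ and $Z_u\gets S_u$, and symmetrically. Then set $Z_u,Z_v\gets(Z_u+Z_v)/2$.
\FOR{epochs $e=1,2,\dots$, each padded to exactly $2^e\Gamma$ iterations}
\FOR{$r\in\{m+1,n-m\}$ in parallel}
\STATE Set $\xi_k^r\gets X_k$.
\FOR{stages $i=e,e-1,\dots,1$ such that $\tau_i:=\lfloor2^{e-i}/i^2\rfloor\ge1$}
\STATE Run \textsc{GoSelect}$(r,\tau_i)$ $2^i$ times. Let $\zeta_k^r$ be the Boyer--Moore vote of the outputs of node $k$.
\STATE Flood the $\xi_k^r$ for $2^iB\tau_i$ iterations, then count at $\xi_k^r$ for $2^iB\tau_i$ iterations.
\STATE If the count of node $k$ is not $r$, set $\xi_k^r\gets\zeta_k^r$.
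\ENDFOR
\ENDFOR
\STATE At the end of the epoch, set $S_k\gets\xi_k^{m+1}+\frac{n}{n-2m}(X_k-\xi_k^{m+1})\,\I_{\{\xi_k^{m+1}\le X_k\le\xi_k^{n-m}\}}$.
\STATE If this changes $S_k$, set $Z_k\gets S_k$ and $s_k\gets e$.
\ENDFOR
\STATE \textbf{Output} at any time: $Z_k$.
\end{algorithmic}
\end{algorithm}

The stages fit in the epoch, since $\sum_i2^i\tau_i(\Lambda+2B)\le2^e(\Lambda+2B)\sum_ii^{-2}<2^e\Gamma$.

\begin{theorem}[Convergence of \textsc{SelectTrim}]\label{thm:main}
There is an absolute constant $C\ge5$ with the following property. For every connected graph and every $\delta\in(0,1)$, there is a deterministic time
\begin{equation}\label{eq:T}
T_\delta\le\frac Cc\,\log\Big(\frac n\delta\Big)\,\log^2\Big(2+\frac{\log(1/\delta)}{\log n}\Big)
\end{equation}
such that, for every dataset and every $\alpha\in(0,1/2)$, some event $\Omega_\delta$ of probability at least $1-\delta$ satisfies
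\[
\E\Big[\|\bZ(t)-\xa\one\|^2\,\I_{\Omega_\delta}\Big]\le\frac{n\Delta_\alpha^2}{1-2\alpha}\Big(1-\frac c2\Big)^{t-T_\delta}\qquad\text{for all }t\ge T_\delta .
\]
\end{theorem}

The last factor in \eqref{eq:T} is bounded whenever $\delta\ge n^{-\cO(1)}$. The contraction factor $1-c/2$ is the one in the standard bound for pairwise averaging.

\begin{corollary}\label{cor}
\textup{(a)} Fix $a>0$ and $\alpha$. There is a constant $C_{a,\alpha}$ such that, for every $\varepsilon\in(0,1]$ and every
\[
t\ge\frac{C_{a,\alpha}\log n+4\log(1/\varepsilon)}{c},
\]
we have $\|\bZ(t)-\xa\one\|\le\varepsilon\Delta_\alpha$ with probability at least $1-n^{-a}$.

\noindent\textup{(b)} For every $t\ge0$,
\[
\E\|\bZ(t)-\xa\one\|^2\le\frac{2n^2\Delta^2}{(1-2\alpha)^2}\exp\Big(-\frac{ct}{2C\log^2(2+ct/\log n)}\Big).
\]
\end{corollary}

Both statements are proved in Section~\ref{app:trim}. Compared with \eqref{eq:old}, part~(a) replaces $1/\varepsilon$ by $\log(1/\varepsilon)$, $n^3$ by $\log n$, and $c^{-2}$ by $c^{-1}$. It also controls the error of a single run. By Jensen's inequality, part~(b) bounds the square of the left-hand side of \eqref{eq:old}.

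\begin{remark}\label{rk:known}
If the nodes know a number $0<c_0\le c$, epoch $e$ can consist simply of $2^e$ runs with $\tau=\lceil12/c_0\rceil$, with $\xi_k^r$ set to their vote. Theorem~\ref{thm:main} then holds with $T_\delta\le Cc_0^{-1}\log(n/\delta)$, and the exponential in Corollary~\ref{cor}(b) becomes $e^{-c_0t/(2C)}$.
\end{remark}

\subsection{Robustness Analysis -- Breakdown Points}

The exact trimmed mean withstands $m$ corrupted observations and no more. For \textsc{GoTrim} and fixed $\alpha$, Theorem~4 of \cite{gotrim} guarantees this number after a time of order $n^3/(c\delta^2)$, plus a delay that grows with the size of the outliers. For \textsc{SelectTrim}, the time $T_\delta$ is enough.

\begin{theorem}[Breakdown Point]\label{thm:break}
Suppose that the data are obtained, before the run, by replacing at most $m$ entries of a clean dataset by arbitrary values. Let $\Delta^\circ$ and $\xa^\circ$ be the range and the trimmed mean of the clean dataset. With probability at least $1-\delta$,
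\[
|Z_k(t)-\xa^\circ|\le\frac{\Delta^\circ}{1-2\alpha}\qquad\text{for all }k\in[n]\text{ and all }t\ge T_\delta .
\]
\end{theorem}

\subsection{Optimality of the Bounds}

The next result is a coupon collector bound. It applies to algorithms with unlimited memory and messages and full knowledge of the graph.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $m\ge1$, let $d_m$ be the $m$-th smallest degree, and assume $2d_m\le|E|$. Let $0<\delta\le1/4$. Suppose that an algorithm satisfies $\Prob(\max_k|Z_k(t)-\xa|\le\Delta_\alpha)\ge1-\delta$ for every dataset. Then
\[
t\ge\frac{\lambda_2}{2d_m}\cdot\frac1c\,\log\frac{m}{8\delta}.
\]
\end{theorem}

On regular expanders of any degree, including the complete graph, $\lambda_2/d_m$ is bounded below. On these graphs, for fixed $\alpha$ and $n^{-\cO(1)}\le\varepsilon\le1$, computing the trimmed mean to accuracy $\varepsilon\Delta_\alpha$ with high probability therefore takes $\Theta(c^{-1}\log n)$ iterations. Section~\ref{app:last} contains the proofs of Theorems~\ref{thm:break} and~\ref{thm:lower}.

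\section{Conclusion and Discussion}

On every connected graph, exact order statistics and trimmed means can be computed with constant memory within a constant multiple of the classical time bound for averaging.

\paragraph{Constants.} The constants are large and we have not optimized them. In particular $n_0\ge2^{258}$ in our proof, although the running time involves only $\log n_0$. The gain of the last logarithm over random pivots is thus asymptotic. We report no experiments and make no claim about speed on small networks.

\paragraph{Scope.} The algorithms use the global clock of the synchronous model. They determine which observations are retained, but do not compute all $n$ ranks.

\paragraph{Open Questions.} We do not know whether the last factor in \eqref{eq:T} can be removed for superpolynomially small $\delta$ when $c$ is unknown. When $\lambda_2$ is much smaller than $d_m$, we match the bound for pairwise averaging but do not claim optimality among all algorithms.

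\appendix

\section*{Outline of the Supplementary Material}

Section~A collects facts on averaging and shuffling. Section~B proves Lemmas~\ref{lem:amp} and~\ref{lem:pivot} and Theorem~\ref{thm:select}. Section~C proves Theorem~\ref{thm:main}, Corollary~\ref{cor} and Remark~\ref{rk:known}. Section~D proves Theorems~\ref{thm:break} and~\ref{thm:lower}.

\section{Auxiliary Results}

\subsection{Properties of Gossip Matrices}

If the edge $(i,j)$ is drawn at iteration $t$, let $\bW(t)=\mathbf I_n-\frac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. The \emph{matrix of the window} $(t_1,t_2]$ is the doubly stochastic matrix $\bA=\bW(t_2)\cdots\bW(t_1+1)$. A shuffle over this window moves the content of node $u$ to $\pi(u)$, where $\pi$ is a random permutation with $\Prob(\pi(u)=v\mid\text{edges})=\bA(v,u)$. Given the edges, the shuffles of different registers or of disjoint windows are independent. We call the window \emph{flat} if
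\[
\|\bA-\one\one^\top/n\|_F\le1/(2n^2).
\]
The following facts are standard \cite{boyd}.

\begin{lemma}\label{lem:flat}
Consider a window of length $s$ with matrix $\bA$.

\noindent\textup{(a)} If $\mathbf x\perp\one$, then $\E\|\bA\mathbf x\|^2$ and $\E\|\bA^\top\mathbf x\|^2$ are at most $(1-c/2)^s\|\mathbf x\|^2$.

\noindent\textup{(b)} If $s\ge aB\tau_*$, the window fails to be flat with probability at most $4n^5(2n)^{-18a}$.

\noindent\textup{(c)} If the window is flat, all entries of $\bA$ lie in $(0,2/n]$, flooding gives the largest item to all nodes, and counting at a common $y$ is exact at all nodes.
\end{lemma}

\begin{proof}
Each $\bW(t)$ is an orthogonal projection that fixes $\one$, and its mean is $\mathbf I_n-\mathbf L/(2|E|)$. Hence $\E\|\bW(t)\mathbf x\|^2=\mathbf x^\top\E[\bW(t)]\mathbf x\le(1-c/2)\|\mathbf x\|^2$, and (a) follows by independence. Summing (a) over the vectors $\mathbf e_u-\one/n$ gives $\E\|\bA-\one\one^\top/n\|_F^2\le ne^{-cs/2}\le ne^{-6aB}$. Markov's inequality gives (b).

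For (c), the bounds on the entries are immediate. If $\bA(v,u)>0$, there is a path from $u$ to $v$ whose edges are drawn in that order, so flooding succeeds. The error of a count before rounding is at most $n\sqrt n/(2n^2)<1/2$.
\end{proof}

For $\tau\ge\tau_*$ we write $\theta=(1-c/2)^\tau\le e^{-6}<1/400$.

\subsection{Properties of Shuffles}

In this subsection the edges are fixed, and probabilities refer to the coins. Part~(a) below is a discrete form of Liggett's comparison inequality \cite{liggett}.

\begin{lemma}[Two Walkers]\label{lem:two}
\textup{(a)} Let $\pi$ be a shuffle over a window with matrix $\bA$, let $\bF$ be symmetric positive semidefinite, and let $u\ne u'$. Then $\E\,\bF(\pi(u),\pi(u'))\le(\bA^\top\bF\bA)(u,u')$.

\noindent\textup{(b)} Two walkers start at $u,u'$ and cross consecutive windows with matrices $\bA_1,\dots,\bA_i$. In each window, each walker follows the shuffle of a prescribed register. Assume that $u\ne u'$, or that the two registers differ in the first window. Let $\bM=\bA_i\cdots\bA_1$. The probability that the walkers are at the same node at the end of window $i$, and at the end of no earlier window, is at most $(\bM^\top\bM)(u,u')$.

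The same statements hold for inverse shuffles, with time reversed and the matrices transposed.
\end{lemma}

\begin{proof}
(a) Consider one iteration, with edge $(j,k)$ and matrix $\bW$. If $\{u,u'\}\ne\{j,k\}$, at most one walker can move, and equality holds. Otherwise the claim reads $\bF(j,k)\le\frac14(\bF(j,j)+\bF(k,k)+2\bF(j,k))$, which holds because $\bF\succeq0$. The walkers remain at distinct nodes and $\bW\bF\bW\succeq0$, so the general case follows by induction from the last iteration backwards.

(b) Let $\bF_i=\mathbf I_n$ and $\bF_{s-1}=\bA_s^\top\bF_s\bA_s$. These matrices are positive semidefinite with nonnegative entries. Let $U_s,U'_s$ be the positions after window $s$, and put
\[
G_s=\bF_s(U_s,U'_s)\,\I_{\{U_j\ne U'_j\text{ for }1\le j<s\}} .
\]
We claim that $\E[G_s\mid\text{first $s-1$ windows}]\le G_{s-1}$. If the walkers have met at the end of an earlier window, then $G_s=0\le G_{s-1}$. If they have not and use the same register, they are at distinct nodes and (a) applies. If they have not and use different registers, they move independently and equality holds. Thus $\E G_i\le G_0=(\bM^\top\bM)(u,u')$, and $G_i$ is the indicator of the event in question.

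Finally, an inverse shuffle is a shuffle along the reversed sequence of edges.
\end{proof}

The next lemma says that few nodes see nearly independent values after two flat windows. Comparisons of this kind between exclusion or interchange processes and independent walks appear in \cite{oliveira,hp}. We give a direct proof of the form we need.

\begin{lemma}[Local Independence]\label{lem:indep}
Shuffle a fixed vector $\mathbf x\in\{0,1\}^n$ with average $p$ over two consecutive flat windows. For every $S\subseteq[n]$, the law of the final bits on $S$ is within total variation distance $(|S|^2+1)/n$ of that of independent Bernoulli$(p)$ variables.
\end{lemma}

\begin{proof}
Let the windows be $(0,t_1]$ and $(t_1,t_2]$. Let $\mathbf a(s)=\bW(s)\cdots\bW(1)\mathbf x$ and $Q_s=\|\mathbf a(s)-p\one\|^2$. The sequence $Q_s$ is nonincreasing, $Q_0\le n/4$, and $Q_{t_1}\le1/(16n^3)$ by flatness. Let $\nu_s$ be the product measure on $\{0,1\}^n$ with mean $\mathbf a(s)$.

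Fix $g:\{0,1\}^n\to[0,1]$ depending only on the coordinates in $S$. Let $g_s(\mathbf z)$ be the expected final value of $g$ when the configuration at time $s$ is $\mathbf z$. Since $\nu_0$ is the point mass at $\mathbf x$,
\[
g_0(\mathbf x)-\nu_{t_2}(g)=\sum_{s=1}^{t_2}\big(\nu_{s-1}(g_{s-1})-\nu_s(g_s)\big).
\]
Let $(i,j)$ be the edge at time $s$. We have $\nu_{s-1}(g_{s-1})=\nu'_s(g_s)$, where $\nu'_s$ is obtained from $\nu_{s-1}$ by exchanging coordinates $i$ and $j$ with probability $1/2$. Under both $\nu'_s$ and $\nu_s$, the other coordinates are independent of the pair $(z_i,z_j)$ and have the same law. On this pair, $\nu'_s-\nu_s$ gives mass $D_s$ to each of $01$ and $10$, and mass $-D_s$ to each of $00$ and $11$, where
\[
D_s=\tfrac14\big(a_i(s-1)-a_j(s-1)\big)^2=\tfrac12(Q_{s-1}-Q_s).
\]
Let $\pi$ be the shuffle over $(s,t_2]$. For fixed $\pi$ and fixed other coordinates, the corresponding signed sum of four values of $g$ is at most $2$ in absolute value. It vanishes unless both $\pi(i)$ and $\pi(j)$ lie in $S$. Therefore
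\[
|\nu_{s-1}(g_{s-1})-\nu_s(g_s)|\le(Q_{s-1}-Q_s)\,\Prob\big(\pi(i),\pi(j)\in S\big).
\]
For $s\le t_1$, the matrix of $(s,t_2]$ is the matrix of a flat window times a doubly stochastic matrix, so its entries are at most $2/n$. Lemma~\ref{lem:two}(a) with $\bF=\mathbf 1_S\mathbf 1_S^\top$ bounds the probability by $(2|S|/n)^2$. For $s>t_1$ we bound it by $1$. Summing gives
\[
|g_0(\mathbf x)-\nu_{t_2}(g)|\le|S|^2/n+1/(16n^3).
\]
Lastly, the total variation distance between $\nu_{t_2}$ and the Bernoulli$(p)$ product measure is at most $\|\mathbf a(t_2)-p\one\|_1\le\sqrt{nQ_{t_2}}\le1/(4n)$.
\end{proof}

\section{Convergence Analysis of \textsc{GoSelect}}

Throughout this section, $\tau\ge\tau_*$.

\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Let $\sigma_j(v)$ be the sign at node $v$ after $j$ blocks, and let $\pi_{j,1},\pi_{j,2},\pi_{j,3}$ be the shuffles of block $j$. The \emph{children} of $(j,v)$ are the pairs $(j-1,\pi_{j,a}^{-1}(v))$ for $a=1,2,3$. They need not be distinct. A word $\omega\in\{1,2,3\}^i$ with $i\le j$ thus leads from $(j,v)$ to a pair $(j-i,v_\omega)$.

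The \emph{wiring} consists of the edges and shuffle coins of the $J$ blocks. It does not include the \emph{local choices}, by which nodes decide to take the median or to copy a register. Define
\[
b_j(v)=\E[\sigma_j(v)\mid\text{wiring}],\qquad\varphi(b)=\frac{1-b}{b},\qquad\Phi_j=\max_v\E\,\varphi(b_j(v)).
\]
The variable $b_j(v)$ depends only on the wiring of the first $j$ blocks. The function $\varphi$ is nonnegative, decreasing and convex on $(0,1]$, and Step~1 shows inductively that $b_j(v)>0$.

\paragraph{Step 1: one level.} Fix $(j,v)$ and condition on the wiring. Let $\beta_1,\beta_2,\beta_3>0$ be the means of the signs of the children, $\bar\beta$ their average, and $\mu$ the mean of their majority. Then $b:=b_j(v)=(\bar\beta+\mu)/2$.

For fixed local choices, the majority is an odd nondecreasing function of the initial signs. Its mean is zero for unbiased initial signs and is nondecreasing in their bias. Hence $\mu\ge0$ and $b\ge\bar\beta/2$. The majority is negative only if at least two children are, so Markov's inequality gives $1-\mu\le\frac32(1-\bar\beta)$, that is, $1-b\le\frac54(1-\bar\beta)$. By convexity, we always have
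\begin{equation}\label{eq:bad}
\varphi(b)\le\frac52\,\varphi(\bar\beta)\le\frac52\cdot\frac13\sum_{a=1}^3\varphi(\beta_a).
\end{equation}

Say that there is a \emph{collision at depth $i$} if two words of length $i$ with different first letters lead to the same pair. If there is no collision at any depth $1,\dots,j$, the three children depend on disjoint sets of initial signs and local choices, so they are independent. The majority of signs $x,y,z$ equals $(x+y+z-xyz)/2$, and $\beta_1\beta_2\beta_3\le\bar\beta^3$. Hence $\mu\ge(3\bar\beta-\bar\beta^3)/2$ and $b\ge(5\bar\beta-\bar\beta^3)/4$. Using $4-5x+x^3=(1-x)(4-x-x^2)$, we get in this case
\begin{equation}\label{eq:good}
\varphi(b)\le\Big(1-\frac{1+\bar\beta}{5-\bar\beta^2}\Big)\varphi(\bar\beta)\le\frac45\cdot\frac13\sum_{a=1}^3\varphi(\beta_a).
\end{equation}

\paragraph{Step 2: first collisions.} Let $\mathcal C_i$ be the event that the smallest depth of a collision is $i$. It depends only on the wiring of blocks $j-i+1,\dots,j$. Let $\bA$ be the matrix of the union of these blocks. There are $9^i/3$ unordered pairs of words of length $i$ with different first letters. On $\mathcal C_i$, one such pair describes two backward walkers from $v$ that meet at depth $i$ and at none of the depths $1,\dots,i-1$. Given the edges, Lemma~\ref{lem:two}(b) bounds the probability of this, for a fixed pair, by
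\[
\|\bA^\top\mathbf e_v\|^2=\frac1n+\|\bA^\top(\mathbf e_v-\one/n)\|^2 .
\]
By Lemma~\ref{lem:flat}(a), $\Prob(\mathcal C_i)\le\frac{9^i}{3}(\theta^i+1/n)$.

\paragraph{Step 3: recursion.} Applying \eqref{eq:bad} on $i$ successive levels gives
\[
\varphi(b_j(v))\le(5/2)^i\,3^{-i}\sum_{\omega\in\{1,2,3\}^i}\varphi(b_{j-i}(v_\omega)).
\]
The event $\mathcal C_i$ and the nodes $v_\omega$ are determined by blocks $j-i+1,\dots,j$, which are independent of the function $b_{j-i}(\cdot)$. Hence $\E[\varphi(b_j(v))\I_{\mathcal C_i}]\le(5/2)^i\Prob(\mathcal C_i)\Phi_{j-i}$. In the same way, by \eqref{eq:good}, the event that there is no collision contributes at most $\frac45\Phi_{j-1}$. Thus
\[
\Phi_j\le\frac45\Phi_{j-1}+\frac13\sum_{i=1}^j\Big(\frac{45}2\Big)^i\Big(\theta^i+\frac1n\Big)\Phi_{j-i}.
\]
We show by induction that $\Phi_j\le(9/10)^j\Phi_0$ for $j\le J$. For $1\le j\le J$ we have $25^j\le n/4$, and the induction hypothesis gives
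\[
\Phi_j\le\Big(\frac9{10}\Big)^j\Phi_0\Big[\frac89+\frac13\sum_{i=1}^j25^i\Big(\theta^i+\frac1n\Big)\Big]
\le\Big(\frac9{10}\Big)^j\Phi_0\Big[\frac89+\frac13\Big(\frac1{15}+\frac{25}{96}\Big)\Big].
\]
The last bracket is less than $1$, which completes the induction. Finally, $\Phi_0\le1/\beta$ and $\Prob(\sigma_J(v)=-1)=\frac12\E[1-b_J(v)]\le\Phi_J/2$. \qed

\subsection{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

We first show that replication preserves proportions, however small $N$ is.

\begin{lemma}[Replication]\label{lem:rep}
Suppose that there are $N\ge1$ active observations, a fraction $p$ of which lie in a set $H$. Let $\hat p$ be the fraction of nodes with $Y_k\in H$ after step~2 of \textsc{Pivot}. Conditionally on any edges that make the phase of step~1 flat, $\E|\hat p-p|\le2\sqrt{B/n}$.
\end{lemma}

\begin{proof}
Divide all weights by $N$, so that they sum to $1$. This does not affect the values. Let $\bw_b$ be the weight vector after $b$ repetitions of step~2. Let $M_b$ be the total weight of the nodes whose value is then in $H$, so that $M_0=p$.

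\emph{The weights become uniform.} We have $\bw_b=\frac12(\mathbf P_{b,1}+\mathbf P_{b,2})\bw_{b-1}$, where the permutation matrices $\mathbf P_{b,1},\mathbf P_{b,2}$ are independent given the edges, with conditional mean the matrix $\bA$ of the block. For $\tilde\bw_b=\bw_b-\one/n$, this gives
\[
\E\|\tilde\bw_b\|^2=\tfrac12\E\|\tilde\bw_{b-1}\|^2+\tfrac12\E\|\bA\tilde\bw_{b-1}\|^2\le\tfrac{1+\theta}2\,\E\|\tilde\bw_{b-1}\|^2 .
\]
Since $(1+\theta)/2\le e^{-2/3}$ and $\|\tilde\bw_0\|\le1$, we obtain $\E\|\tilde\bw_B\|^2\le n^{-2}$. Therefore $\E|\hat p-M_B|\le\E\|\tilde\bw_B\|_1\le n^{-1/2}$.

\emph{The weight of $H$ barely moves.} Now fix all edges. For an active node $k$, let $w_b^k(v)$ be the weight of $v$ after repetition $b$ if its value is $X_k$, and $0$ otherwise. Only active values carry positive weight. The weight attached to $X_k$ just before the $b$-th resampling is $\hat\bw_b^k=\frac12(\mathbf P_{b,1}+\mathbf P_{b,2})\bw_{b-1}^k$.

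Resampling is independent across nodes, and $w_b^k(v)$ has conditional mean $\hat w_b^k(v)$. So $(M_b)$ is a martingale. A node holding $(y,a)$ and $(y',a')$ contributes conditional variance $aa'$ if exactly one of $y,y'$ is in $H$, and $0$ otherwise. Hence, with $k,l$ ranging over active nodes,
\begin{equation}\label{eq:var}
\E(M_b-M_{b-1})^2=\sum_{k:X_k\in H}\ \sum_{l:X_l\notin H}\ \sum_v\E\big[\hat w_b^k(v)\hat w_b^l(v)\big].
\end{equation}
Fix $k\ne l$ and start two walkers at $k$ and $l$. Both follow the shuffle of step~1. In each block of step~2, each follows one of the two registers, chosen uniformly and independently. Let $U_b,U'_b$ be their positions after block $b$. We claim that, for $b\ge1$ and all $v,v'$,
\[
\E\big[\hat w_b^k(v)\hat w_b^l(v')\big]=N^{-2}\,\Prob\big(U_b=v,\ U'_b=v',\ U_s\ne U'_s\text{ for }1\le s<b\big).
\]
Indeed, $N^2\E[w_0^k(\cdot)w_0^l(\cdot)]$ is the law of the pair of walkers after step~1. By the formula for $\hat\bw_b^k$, the array $\E[\hat w_b^k(\cdot)\hat w_b^l(\cdot)]$ is obtained from $\E[w_{b-1}^k(\cdot)w_{b-1}^l(\cdot)]$ by one transition of the pair. Moreover,
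\[
\E[w_b^k(v)w_b^l(v')]=\I_{\{v\ne v'\}}\,\E[\hat w_b^k(v)\hat w_b^l(v')],
\]
because distinct nodes resample independently and one node keeps only one value. The claim follows by induction.

Let $\bM$ be the matrix of step~1 followed by the first $b$ blocks. Its entries are at most $2/n$ by flatness, and its columns sum to $1$, so $(\bM^\top\bM)(k,l)\le2/n$. By the claim and Lemma~\ref{lem:two}(b), applied conditionally on the choices of registers, the sum over $v$ in \eqref{eq:var} is at most $2/(nN^2)$. There are at most $N^2/4$ pairs $(k,l)$, so $\E(M_B-p)^2\le B/(2n)$. Altogether, $\E|\hat p-p|\le n^{-1/2}+\sqrt{B/(2n)}\le2\sqrt{B/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
It suffices to bound $\Prob(Y_v\notin H)$ for each of the half-lines $H=[-\infty,x_{h+d}]$ and $H=[x_{h-d},+\infty]$. Give a value the sign $+1$ if it lies in $H$, and $-1$ otherwise. Since $H$ is a half-line, the sign of a median is the majority of the three signs. So the signs themselves evolve according to step~5.

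Let $p$ be the fraction of active observations in $H$. Suppose first that the bits $\I_{\{Y_k\in H\}}$ after step~3 were independent Bernoulli$(p)$ variables. After step~4, the signs would be independent. For the first half-line, $p=(h+d)/N$ and their mean would be $p-q$. For the second, $p=(N-h+d+1)/N$ and their mean would be $p+q-1$. Both means equal $(d+\frac12)/N$, which is at least $\frac12n^{-1/64}$. Lemma~\ref{lem:amp} would then give $\Prob(Y_v\notin H)\le n^{1/64}(9/10)^J$.

To compare with the true law, condition on all the randomness of steps 4 and~5, which is independent of steps 1 to~3. The final sign at $v$ is then a function of the bits after step~3 on a fixed set $S$ with $|S|\le3^J$. The three phases of steps 1 and~3 are flat except with probability at most $n^{-13}$. When they are flat, Lemma~\ref{lem:indep} lets us replace the bits on $S$ by independent Bernoulli$(\hat p)$ bits. Replacing $\hat p$ by $p$ costs a further $|S|\,|\hat p-p|$ in total variation. By Lemma~\ref{lem:rep},
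\[
\Prob(Y_v\notin H)\le n^{1/64}\Big(\frac9{10}\Big)^J+\frac{9^J+1}{n}+2\cdot3^J\sqrt{\frac Bn}+n^{-13}.
\]
Since $\log(10/9)/\log25>1/31$ and $\log3/\log25<0.35$, we have $(9/10)^J=\cO(n^{-1/31})$ and $3^J\le n^{0.35}$. Each of the four terms is therefore $\cO(n^{-1/64})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}

The constant $C_1$ does not depend on $K$, so we may fix $n_0=\lceil\max\{2^{258},(2C_1)^{128}\}\rceil$. A call to \textsc{Pivot} takes $5B+J$ blocks, and a round takes $14B+2J$. As $K$ is bounded, $\Lambda=\cO(\log n)$.

Consider the \emph{ideal run}, which uses the same randomness but in which the three floods and three counts of each round always give the correct result at all nodes. Since $K\le7n$, Lemma~\ref{lem:flat} shows that it differs from the true run with probability at most $6K\cdot4n^5(2n)^{-18}\le1/(8n)$. In the ideal run, all nodes share a bracket that contains $X_{(r)}$, and $N$ is the number of active observations. This number never increases, and it is $0$ exactly when $x^-=x^+=X_{(r)}$. It remains to show that $N\ge1$ after $K$ rounds with probability at most $1/(8n)$. We write $N'$ for the value of $N$ at the end of a round.

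\emph{Case $n\le n_0$.} The pivot $y_0$ is uniform among the active observations. If it is the $j$-th smallest, then $N'\le\max\{j-1,N-j\}$, and the average of this bound over $j$ is at most $3N/4$. After $K$ rounds, $\Prob(N\ge1)\le n(3/4)^K\le1/(8n)$.

\emph{Case $n>n_0$.} Here $K\ge512$. Condition on the past at the start of a round with $N\ge1$. Put $x_0=x^-$ and $x_{N+1}=x^+$, and note that the target is $x_\ell$. Each of $y_-,y_+$ is the value $Y_v$ at an independent uniform node $v$, so Lemma~\ref{lem:pivot} applies to it. Outside an event of probability $2C_1n^{-1/64}\le n^{-1/128}$, both of the following hold.
\begin{itemize}
\item If $\ell>2d$, then $y_-\in[x_{\ell-2d},x_\ell]$, by the lemma with $h=\ell-d$.
\item If $\ell+2d\le N$, then $y_+\in[x_\ell,x_{\ell+2d}]$, by the lemma with $h=\ell+d$.
\end{itemize}
When one of the two conditions on $\ell$ fails, the corresponding end of the bracket is already within $2d$ positions of the target. So both ends are within $2d$ positions after the round, and
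\[
N'\le4d\le4n^{-1/64}N\le n^{-1/128}N .
\]
Call a round successful if $N'\le n^{-1/128}N$, which includes the case $N=0$. Given the past, a round fails with probability at most $n^{-1/128}$, and $129$ successes force $N=0$. If $N\ge1$ after $512$ rounds, at least $384$ of them have failed. This has probability at most $2^{512}n^{-3}\le1/(8n)$. \qed

\section{Convergence Proofs for \textsc{SelectTrim}}\label{app:trim}

\subsection{Proof of Theorem~\ref{thm:main}}

Call an epoch \emph{correct} if, at its end, $\xi_k^r=X_{(r)}$ for all $k$ and for $r\in\{m+1,n-m\}$. Note that every $\xi_k^r$ is always one of the observations.

\paragraph{Step 1: one epoch.} We claim that, for $i\ge1$,
\begin{equation}\label{eq:epoch}
2^e\ge i^22^i\tau_*\quad\Longrightarrow\quad\Prob(\text{epoch $e$ is not correct})\le4n^{-2^{i-1}} .
\end{equation}
The hypothesis gives $i\le e$, and $\tau_j\ge2^{i-j}\tau_*$ for all $j\le i$. Fix $r$. The $2^i$ runs of stage $i$ are independent. By Theorem~\ref{thm:select}, the probability that at least half of them fail is at most $2^{2^i}(4n)^{-2^{i-1}}=n^{-2^{i-1}}$. If fewer than half fail, then $\zeta_k^r=X_{(r)}$ for all $k$.

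Each of the stages $i,i-1,\dots,1$ ends with two windows of length at least $2^iB\tau_*$. By Lemma~\ref{lem:flat}(b), all of these are flat except with probability $8in^5(2n)^{-18\cdot2^i}\le n^{-2^{i-1}}$.

Suppose that both good events occur. In stage $i$, the nodes agree on a candidate and count its rank exactly. Either it is $X_{(r)}$, or they all replace it by $\zeta_k^r=X_{(r)}$. The remaining stages confirm this value and keep it. A union bound over $r$ proves \eqref{eq:epoch}.

\paragraph{Step 2: all late epochs.} Let $i$ be the least positive integer with $n^{2^{i-1}}\ge25/\delta$. Let $e_0$ be the least integer with $2^{e_0}\ge i^22^i\tau_*$. Define $T_\delta$ as the end of epoch $e_0+1$. Define $\Omega_\delta$ as the event that all epochs $e\ge e_0$ are correct and that epoch $e_0+1$ is a flat window.

Increasing $i$ by one multiplies $i^22^i$ by at most $8$. So \eqref{eq:epoch} applies to epoch $e_0+j$ with the index $i+\lfloor j/3\rfloor$. Also, epoch $e_0+1$ is longer than $2^iB\tau_*$. Therefore
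\[
1-\Prob(\Omega_\delta)\le12\sum_{j\ge0}n^{-2^{i+j-1}}+n^{-2^{i-1}}\le25\,n^{-2^{i-1}}\le\delta .
\]
Put $u=\log(1/\delta)/\log n$. The minimality of $i$ gives $2^i\le4(5+u)$, so $i=\cO(\log(2+u))$. Since $\tau_*\le14/c$ and $\Gamma=\cO(\log n)$,
\[
T_\delta\le2^{e_0+2}\Gamma\le8i^22^i\tau_*\Gamma=\cO\big(c^{-1}(1+u)\log n\,\log^2(2+u)\big),
\]
which is \eqref{eq:T}.

\paragraph{Step 3: the last restart.} On $\Omega_\delta$, from the end of epoch $e_0$ onwards, $S_k$ equals
\[
S_k^*=X_{(m+1)}+\frac n{n-2m}\big(X_k-X_{(m+1)}\big)\I_{\{X_{(m+1)}\le X_k\le X_{(n-m)}\}} .
\]
The vector $\mathbf S^*$ has average $\xa$, and so
\begin{equation}\label{eq:S}
\|\mathbf S^*-\xa\one\|^2\le\|\mathbf S^*-X_{(m+1)}\one\|^2\le\frac{n^2\Delta_\alpha^2}{n-2m}\le\frac{n\Delta_\alpha^2}{1-2\alpha}.
\end{equation}
Let $e^*\le e_0$ be the last epoch at whose end some $S_k$ changes. If there is none, take $e^*=0$, whose end is time $0$. From the end of epoch $e^*$ onwards, $\mathbf S=\mathbf S^*$ and $e^*$ is the largest stamp.

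Put $V_k=Z_k$ if $s_k=e^*$, and $V_k=S_k^*$ otherwise. At the end of epoch $e^*$ we have $\mathbf V=\mathbf S^*$. A later iteration averages two coordinates of $\mathbf V$ if an endpoint of the edge has stamp $e^*$, and leaves $\mathbf V$ unchanged otherwise. Stamps spread by flooding and epoch $e_0+1$ is flat, so all stamps equal $e^*$ at time $T_\delta$. Consequently, on $\Omega_\delta$,
\begin{equation}\label{eq:hull}
\bZ(T_\delta)=\mathbf D\,\mathbf S^*\qquad\text{and}\qquad\bZ(t)=\bW(t)\cdots\bW(T_\delta+1)\,\bZ(T_\delta)\quad\text{for }t\ge T_\delta,
\end{equation}
where $\mathbf D$ is a product of averaging matrices.

\paragraph{Step 4: averaging.} Let $\Omega'$ be the event that $\bZ(T_\delta)$ has average $\xa$ and that $\|\bZ(T_\delta)-\xa\one\|^2\le n\Delta_\alpha^2/(1-2\alpha)$. By \eqref{eq:S} and \eqref{eq:hull}, $\Omega_\delta\subseteq\Omega'$ and
\[
\|\bZ(t)-\xa\one\|^2\,\I_{\Omega_\delta}\le\big\|\bW(t)\cdots\bW(T_\delta+1)\big(\bZ(T_\delta)-\xa\one\big)\big\|^2\,\I_{\Omega'} .
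\]
Both $\Omega'$ and $\bZ(T_\delta)$ are independent of the edges drawn after $T_\delta$. Lemma~\ref{lem:flat}(a) concludes the proof. \qed

\subsection{Proofs of Corollary~\ref{cor} and Remark~\ref{rk:known}}

(a) Take $\delta=n^{-a}/2$, so that $T_\delta=\cO(c^{-1}\log n)$ with a constant depending on $a$. If $\Delta_\alpha=0$, the error vanishes on $\Omega_\delta$ for $t\ge T_\delta$. Otherwise, by Markov's inequality, the probability that $\Omega_\delta$ occurs and the error exceeds $\varepsilon\Delta_\alpha$ is at most $\delta$ once
\[
t-T_\delta\ge\frac2c\log\frac{n}{(1-2\alpha)\varepsilon^2\delta}.
\]

(b) Every value ever taken by an $S_k$ lies in the interval $[X_{(1)},X_{(1)}+\Delta/(1-2\alpha)]$. So do $\xa$ and every $Z_k(t)$, which is a convex combination of such values. Hence the squared error never exceeds $R=n\Delta^2/(1-2\alpha)^2$. Let
\[
z=\frac{ct}{\log n},\qquad u=\frac{z}{2C\log^2(2+z)}-1,\qquad\delta=n^{-u}.
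\]
The claimed bound is $2R\delta$, which is trivial if $u\le0$. Otherwise $0<u\le z$, and \eqref{eq:T} gives $T_\delta\le t/2$. Theorem~\ref{thm:main} then bounds the mean squared error by $R(\delta+e^{-ct/4})$. Finally $e^{-ct/4}\le\delta$, because $2C\log^22\ge4$.

For the variant of Remark~\ref{rk:known}, the bound on the vote in Step~1 shows that epoch $e$ is incorrect with probability at most $2n^{-2^{e-1}}$. Steps 2 to~4 then apply with $e_0=i$, and $T_\delta\le2^{i+2}\Lambda\lceil12/c_0\rceil=\cO(c_0^{-1}\log(n/\delta))$. The argument for (b) applies with $\delta=ne^{-c_0t/(2C)}$. \qed

\section{Robustness Analysis and Lower Bound}\label{app:last}

\subsection{Proof of Theorem~\ref{thm:break}}

Let $x^\circ$ be the smallest clean value. At most $m$ observations lie outside $[x^\circ,x^\circ+\Delta^\circ]$, so $X_{(m+1)}$ and $X_{(n-m)}$ lie inside. Hence every $S_k^*$ belongs to $[x^\circ,x^\circ+\Delta^\circ/(1-2\alpha)]$, and so does $\xa^\circ$. By \eqref{eq:hull}, on $\Omega_\delta$ every $Z_k(t)$ with $t\ge T_\delta$ is a convex combination of the $S_l^*$. \qed

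\subsection{Proof of Theorem~\ref{thm:lower}}

Let $S$ be a set of $m$ nodes of degree at most $d_m$. Consider two datasets that agree on $S$, where their values are in $(0,1)$. The other values lie in $(10,11)$ in the first dataset and in $(-11,-10)$ in the second. In both cases the values on $S$ are trimmed and $\Delta_\alpha<1$, so no estimate is acceptable for both datasets.

Run the algorithm on both with the same edges and coins. Call a node \emph{idle} if none of the first $t$ edges contains it. An idle node of $S$ returns the same estimate in the two runs. Hence
\begin{equation}\label{eq:idle}
\Prob(\text{some node of $S$ is idle})\le2\delta .
\end{equation}

For $k\in S$, let $a_k=\deg(k)/|E|\le1/2$ and $p_k=(1-a_k)^t$. Then $p_k\ge p:=e^{-2d_mt/|E|}$. For distinct $k,l\in S$, let $a_{kl}=\I_{\{(k,l)\in E\}}/|E|$, so that $\sum_la_{kl}\le a_k$. The function $x\mapsto(1-a_k-a_l+x)^t$ is convex on $[0,a_k]$, which gives
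\[
\Prob(k\text{ and }l\text{ are idle})=(1-a_k-a_l+a_{kl})^t\le p_kp_l+\frac{a_{kl}}{a_k}\,p_l .
\]
The variable $U=\sum_{k\in S}\I_{\{k\text{ is idle}\}}/p_k$ therefore satisfies $\E U=m$ and $\E U^2\le m^2+2m/p$. By the Cauchy--Schwarz inequality, $\Prob(U>0)\ge mp/(mp+2)$. With \eqref{eq:idle} and $\delta\le1/4$, this yields $mp\le8\delta$, that is,
\[
t\ge\frac{|E|}{2d_m}\log\frac m{8\delta}.
\]
Substituting $|E|=\lambda_2/c$ gives the theorem. \qed

\end{document}
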